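\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When Does Advanced Composition Survive Entangled Inputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
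Alabi and Nuradha proved that $k$ quantum channels, each $\eps$-differentially private, lose privacy at the rate $\eps\sqrt k$ when run in parallel. Their theorem requires the neighboring inputs to be product states.

We remove this requirement for highly private channels. Let the inputs be arbitrarily entangled across registers of dimension $d$, and let $\eps\le 1/(10d)$. We show that the two outputs are a post-processing of $k$ independent randomized responses with parameter $\eps+11d^2\eps^3$. Advanced composition with the classical leading constant, and the optimal classical composition bound, therefore hold against all joint measurements after a third-order correction that does not depend on $k$.

A third-order correction is necessary even for qubits. The order $d^2\eps^3$ is optimal for post-processings that prepare separable states, as ours does, and the range $\eps=O(1/d)$ is optimal up to a constant factor.

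We also give a moments accountant for correlated outputs. It yields advanced composition, with constants independent of the dimension, for all locally private measure-and-prepare channels on arbitrary inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

Advanced composition is the reason that an algorithm can make many private releases at a moderate cost: the total privacy loss grows like the square root of their number \cite{DRV10}. In quantum differential privacy (QDP) \cite{ZY17,HRF23}, the releases are quantum states and the adversary may measure them together. Alabi and Nuradha \cite[Theorem~7.1]{AN26} showed that the square-root law withstands such measurements. If $A_i$ is $(\eps_i,0)$-QDP with $\eps_i\le1$, then $A_1\otimes\cdots\otimes A_k$ is $(\bar\eps,\delta)$-QDP for
\begin{equation}\label{eq:AN}
\bar\eps=\frac12\sum_{i}\eps_i^2+\sqrt{2\log(1/\delta)\sum_i\eps_i^2},
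\end{equation}
provided that the neighboring inputs are products $\bigotimes_i\rho_i$ and $\bigotimes_i\sigma_i$ with $\rho_i\sim\sigma_i$.

The registers of a quantum device or network are usually entangled, so this proviso matters. Composition theorems that allow entangled inputs and joint measurements have appeared since \cite{BNL26,GQ26}. They concern pure privacy, which degrades linearly in $k$ in the worst case, or a change to a single register.

This paper proves \eqref{eq:AN} for entangled inputs of local dimensions $d_i$, after the substitution
\begin{equation}\label{eq:subst}
\eps_i\ \longmapsto\ \eps_i+11d_i^2\eps_i^3\qquad\qquad(d_i\eps_i\le 1/10).
\end{equation}
For a fixed total budget one takes $\eps_i$ of order $k^{-1/2}$. Entanglement then changes the bound by a factor $1+O(d^2/k)$.

The proof starts by measuring each register and replacing it with an unbiased estimate. This removes the entanglement. However, the estimation error is of order $d$, so this step alone inflates $\eps$ to about $d\eps$. Our main idea is to measure \emph{both} neighboring inputs and to put the \emph{sum of the two errors} into both outputs. In each output one error reproduces the correlations with the other registers, while the other averages to zero. The two outputs now carry the same perturbation, so it barely helps to tell them apart. Applying the perturbation multiplicatively cancels its first-order effect as well.

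\subsection{Contributions}

\begin{itemize}
\item \textbf{Optimal composition for entangled neighbors.}
Theorem~\ref{thm:main}, our main result, simulates the outputs from independent randomized responses with the parameters \eqref{eq:subst}. This gives \eqref{eq:AN} and the optimal classical bound with those parameters (Corollary~\ref{cor:main}). Product neighbors are the case $d_i=1$, where the theorem has no correction and no restriction on $\eps_i$.

\item \textbf{Lower bounds.}
Theorem~\ref{thm:lower} shows that the uncorrected optimal bound is false, however small $\eps$ is. Every simulation needs a correction $\Omega(d\eps^3)$, and every separable simulation needs $\Omega(d^2\eps^3)$. When $d\eps$ is large, even a constant-factor correction is insufficient.

\item \textbf{A moments accountant for correlated outputs.}
Theorem~\ref{thm:accountant} bounds the moments of the privacy loss without assuming any product structure. It gives advanced composition for locally private measure-and-prepare channels in every dimension (Theorem~\ref{thm:eb}). This covers the whole range $\eps\le\log\frac d{d-1}$ of \cite{BNL26}.

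\item \textbf{Beyond entanglement-breaking channels.}
For the trace distance, the square-root law persists up to $\eps$ of order $d^{-1/2}$ (Proposition~\ref{prop:trace}).
\end{itemize}

\section{Preliminaries and Definitions}

\subsection{Notation and Conventions}

We work in finite dimensions and use natural logarithms. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $|c|$ for the Euclidean norm of a real vector. The Jordan product is $X\circ Y=(XY+YX)/2$, and $\pm X\preceq Y$ stands for two inequalities. The parameters $\eps,\eps_i$ are positive, and
\[
t=\tanh(\eps/2),\qquad t_i=\tanh(\eps_i/2).
\]
For $P,Q\succeq0$, we write $P\approx_\eps Q$ if $e^{-\eps}Q\preceq P\preceq e^\eps Q$. This is equivalent to $\pm(P-Q)\preceq t(P+Q)$. A multipartite state is \emph{separable} if it is a mixture of full product states.

\subsection{Channels}

Given channels $A_i$ from $\mathcal H_i$ to $\mathcal K_i$, let $A^{(k)}=A_1\otimes\cdots\otimes A_k$. A channel is \emph{measure-and-prepare}, or entanglement-breaking, if it has the form $X\mapsto\sum_z\Tr(N_zX)\tau_z$ for a POVM $\{N_z\}$ and states $\tau_z$. We need the standard linear estimator of state tomography (see, e.g., \cite{HKP20}).

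\begin{lemma}[Unbiased estimator]\label{lem:shadow}
There is a finite POVM $\{M_v\}$ on $\CC^d$, indexed by unit vectors, such that the unit-trace operators $\hat v=(d+1)\proj v-I$ satisfy $X=\sum_v\Tr(M_vX)\,\hat v$ for every $X$.
\end{lemma}

\begin{proof}
The Haar average of $\proj v^{\otimes2}$ is $(I+\mathrm{SWAP})/(d(d+1))$. By Carath\'eodory's theorem, some fin\-ite\-ly supported distribution $\nu$ has the same average. Put $M_v=d\nu_v\proj v$. Partial traces give $\sum_vM_v=I$ and $(d+1)\sum_v\Tr(M_vX)\proj v=X+\Tr(X)I$.
\end{proof}

\subsection{Operational Quantum Differential Privacy}

Neighboring relations are symmetric throughout. For $\gamma\ge0$, let
\[
E_\gamma(P\|Q)=\Tr(P-\gamma Q)_+=\max_{0\preceq M\preceq I}\Tr[M(P-\gamma Q)].
\]
This quantity cannot increase when the same channel is applied to $P$ and $Q$.

\begin{definition}[QDP and local privacy \cite{ZY17,HRF23}]
A channel $A$ is $(\eps,\delta)$-QDP if $E_{e^\eps}(A(\rho)\|A(\sigma))\le\delta$ whenever $\rho\sim\sigma$. It is $(\eps,\delta)$-QLDP (locally private) if this holds for all pairs of inputs. We abbreviate $(\eps,0)$-QLDP to $\eps$-QLDP.
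\end{definition}

Thus $(\eps,0)$-QDP says that $A(\rho)\approx_\eps A(\sigma)$ for all $\rho\sim\sigma$.

\subsubsection{Neighboring Inputs}

\begin{definition}[Entangled neighbors]\label{def:nbr}
Let $\mathbf d=(d_1,\dots,d_k)$. States $\rho,\sigma$ on $\bigotimes_i\mathcal H_i$ are \emph{$\mathbf d$-neighbors} if $(\rho,\sigma)$ is a convex combination of pairs
\begin{equation}\label{eq:nbr}
\big((\mathcal E_1\otimes\cdots\otimes\mathcal E_k)(\psi),\ (\mathcal F_1\otimes\cdots\otimes\mathcal F_k)(\varphi)\big).
\end{equation}
Here $\psi,\varphi$ are arbitrary states on $\bigotimes_i\CC^{d_i}$, and $\mathcal E_i,\mathcal F_i$ are channels from $\CC^{d_i}$ to $\mathcal H_i$ with $\mathcal E_i(x)\sim\mathcal F_i(y)$ for all states $x,y$.
\end{definition}

\begin{example}[Product neighbors]
If every $d_i=1$, the pairs \eqref{eq:nbr} are exactly the product neighbors of \cite{AN26}.
\end{example}

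\begin{example}[Local privacy]
Suppose that all states on each $\mathcal H_i$ are neighbors. For $d_i=\dim\mathcal H_i$, \emph{any two} joint states are $\mathbf d$-neighbors. For smaller $d_i$, this still holds for mixtures of pure states whose $i$th marginals have rank at most $d_i$.
\end{example}

\subsection{Simulation from Randomized Response}

\begin{definition}[Simulable pairs]
Given $\heps_1,\dots,\heps_k>0$, put $s_i=\tanh(\heps_i/2)$ and $\pi(u)=\prod_i\frac{1+s_iu_i}2$ for $u\in\{\pm1\}^k$. A pair of states $(P,Q)$ is \emph{$(\heps_1,\dots,\heps_k)$-simulable} if there are states $T_u$ with
\[
P=\sum_u\pi(u)T_u,\qquad Q=\sum_u\pi(-u)T_u.
\]
It is \emph{separably} simulable if the $T_u$ can be chosen separable.
\end{definition}

Both properties are preserved by convex combinations of pairs. They are also preserved when some $\heps_i$ is increased, since the simulator can flip $u_i$ at random.

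\begin{lemma}[Consequences of simulation]\label{lem:rr}
Let $(P,Q)$ be $(\heps_1,\dots,\heps_k)$-simulable and let $\hat S=\sum_i\heps_i^2$. Then
\begin{equation}\label{eq:kov}
E_\gamma(P\|Q)\le\sum_u\big(\pi(u)-\gamma\pi(-u)\big)_+\qquad\text{for all }\gamma\ge1.
\end{equation}
The right side is at most $\delta$ if $\log\gamma\ge\hat S/2+\sqrt{2\hat S\log(1/\delta)}$. Moreover, for $\alpha>1$ the measured and sandwiched R\'enyi divergences of order $\alpha$ are at most $\alpha\hat S/2$.
\end{lemma}

\begin{proof}
Data processing under $u\mapsto T_u$ gives \eqref{eq:kov}, and reduces the other claims to the classical pair. Its privacy loss is $L=\sum_i\heps_iu_i$. Under $\pi$ we have $\EE L=\sum_i\heps_is_i\le\hat S/2$. Hoeffding's lemma gives $\log\EE e^{\lambda L}\le\lambda(\lambda+1)\hat S/2$ for $\lambda>0$, which is the R\'enyi bound. The right side of \eqref{eq:kov} is at most $\Pr[L>\log\gamma]$, and the Chernoff bound finishes the proof.
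\end{proof}

The right side of \eqref{eq:kov} is the optimal composition bound for classical mechanisms with parameters $\heps_i$ \cite{KOV17,MV16}.

\subsection{Roadmap}

After reviewing earlier work, we give the lower bounds in Section~\ref{sec:lower} and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:accountant} develops the accountant, and Section~\ref{sec:advanced} treats larger values of $\eps$. The positive results do not depend on Section~\ref{sec:lower}.

\section{Related Work}

\paragraph{Classical composition.}
Advanced composition is due to Dwork, Rothblum and Vadhan \cite{DRV10}. Kairouz, Oh and Viswanath \cite{KOV17} found the optimal bound by a reduction to randomized response. Murtagh and Vadhan \cite{MV16} treated unequal parameters.

\paragraph{Quantum composition on product inputs.}
Besides \eqref{eq:AN}, the paper \cite{AN26} gives an operator moments accountant for product neighbors. Nuradha, Bhalerao, Hirche, Wilde and Xu \cite{NBHWX26} later proved basic composition for approximate QDP against joint measurements, again on product neighbors. The reduction of a single pair of states $P\approx_\eps Q$ to randomized response is known (see \cite{YH20}). The case $d_i=1$ of Theorem~\ref{thm:main} follows from it, and we claim no novelty for that case.

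\paragraph{Quantum composition on entangled inputs.}
The closest work is by Bhalerao, Nuradha and Leditzky \cite{BNL26}. They show that high local privacy breaks entanglement, and they prove a composition theorem for pure QLDP on arbitrary inputs in the regime $\eps\le\log\frac d{d-1}$. Guan and Qin \cite{GQ26} consider entangled inputs that differ by an operation on one register. They show that the guarantee of the affected channel is preserved if the other channels break entanglement, and that it can otherwise deteriorate. Li, Guan and Ying \cite{LGY26} strengthen the definition of privacy itself by adding a reference system. We assume only ordinary QDP.

\paragraph{Techniques.}
Measuring subsystems and conditioning on the outcomes is a familiar way to reduce entanglement \cite{BH13}. Our counterexamples use maximally entangled inputs as in \cite{HW08} and nearly Euclidean spaces of matrices as in \cite{ASW10}. The moments in Section~\ref{sec:accountant} are those of Hirche and Tomamichel \cite{HT24}, and their trace formula is from \cite{BHT25,LHC25}. Our chain rule for them is in the spirit of noncommutative martingale inequalities \cite{RX16}. Proposition~\ref{prop:trace} is related to the multiplicativity of output norms for entanglement-breaking channels \cite{Kin03}.

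\paragraph{Where this paper fits.}
To our knowledge, no advanced composition theorem was available for entangled inputs, quantum outputs and joint measurements in terms of the ordinary privacy parameters. The new ingredients are the coupling in Lemma~\ref{lem:coupling} and the chain rule in Lemma~\ref{lem:chain}.

\section{Why the Classical Bounds Fail on Entangled Inputs}\label{sec:lower}

\paragraph{The benchmark for two releases.}
If $(P,Q)$ is $(\heps,\heps)$-simulable and $s=\tanh(\heps/2)$, then
\begin{equation}\label{eq:two}
P-Q=s\,(T_{++}-T_{--}).
\end{equation}
In particular, two $\eps$-private releases on product neighbors have trace distance at most $t$.

\begin{theorem}[Limits of composition on entangled inputs]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every $d\ge2$.
\begin{enumerate}
\item[(a)] If $\eps\le1/d$, there is an $\eps$-QLDP channel $A$ with input $\CC^d$ such that two outputs of $A\otimes A$ have trace distance at least $t(1+cd\eps^2)$. They are $(\heps,\heps)$-simulable only if $\heps\ge\eps+cd\eps^3$.
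\item[(b)] For the same channel, some pair of outputs of $A\otimes A$ is separably $(\heps,\heps)$-simulable only if $\heps\ge\eps+cd^2\eps^3$.
\item[(c)] If $\eps\le(2d\log d)^{-1/2}$, there is an $\eps$-QLDP channel $A$ on $\CC^d$ such that $A\otimes A$ is not $(cd\eps^2,\ c\eps^2/d)$-QLDP.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a family $(P_j)$ of Hermitian matrices \emph{$\ell_2$-bounded} if $\|\sum_jz_jP_j\|\le|z|$ for all real vectors $z$. By duality, $\sum_j\Tr(P_jx)^2\le1$ then holds for every state $x$. Given two such families, with the $Q_j$ traceless and of size $N\times N$, define
\begin{equation}\label{eq:channel}
A(X)=\frac1N\Big(\Tr(X)I+t\sum_j\Tr(P_jX)\,Q_j\Big).
\end{equation}
This map preserves the trace. Its Choi matrix is positive if $t\|\sum_jP_j^{\mathsf T}\otimes Q_j\|\le1$. All its outputs lie between $(1-t)I/N$ and $(1+t)I/N$, so it is then an $\eps$-QLDP channel.

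For each $n\ge1$, Lemma~\ref{lem:random} supplies an $\ell_2$-bounded family $G_1,\dots,G_n$ of real symmetric $n\times n$ matrices, traceless if $n\ge2$. For the maximally entangled vector $\Phi_n=n^{-1/2}\sum_a|aa\rangle$, it satisfies
\begin{equation}\label{eq:g}
\langle\Phi_n|G_j\otimes G_l|\Phi_n\rangle=g_j\delta_{jl},\qquad 0\le g_j\le1,\qquad \sum_jg_j\ge n/288.
\end{equation}
Hence $|g|^2\ge n/288^2$. We also use $\eps/3\le t\le\eps/2$, which holds for $\eps\le1$.

\paragraph{Part (a).}
Let $n=\lfloor d/2\rfloor$, and let $\mathsf X,\mathsf Z$ be the Pauli matrices. On $\CC^2\otimes\CC^n$ put $P_0=\mathsf Z\otimes I$ and $P_j=\mathsf X\otimes G_j$, and extend these by zero if $d$ is odd. This family is $\ell_2$-bounded because $P_0$ anticommutes with the other members. Let
\[
Q_j=\mathsf Z^{\otimes j}\otimes\mathsf X\otimes I^{\otimes(n-j)},\qquad 0\le j\le n.
\]
These are anticommuting Hermitian unitaries, so they are $\ell_2$-bounded. Every nonempty product of distinct $Q_j$ is traceless. Since $t(n+1)\le1$, the map \eqref{eq:channel} is a channel.

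For $\theta\in[0,\pi/2]$, take the two inputs
\[
\big(\cos\tfrac\theta2|00\rangle+\sin\tfrac\theta2|11\rangle\big)\otimes\Phi_n,
\qquad
\big(\sin\tfrac\theta2|00\rangle-\cos\tfrac\theta2|11\rangle\big)\otimes\Phi_n,
\]
where each channel receives one qubit and one half of $\Phi_n$. By \eqref{eq:g}, the outputs $\Omega,\Omega'$ satisfy
\begin{equation}\label{eq:diff}
\Omega-\Omega'=\frac2{N^2}\big(t\cos\theta\,J+t^2\sin\theta\,K\big),
\quad J=Q_0\otimes I+I\otimes Q_0,\quad K=\sum_{j\ge1}g_jQ_j\otimes Q_j.
\end{equation}
The operator $K$ anticommutes with $J$. Pinching by the eigenspaces of $J$ therefore replaces $K$ with $\Pi K$, where $\Pi=(I-Q_0\otimes Q_0)/2$ projects onto $\ker J$. The operators $Q_j\otimes Q_j$ commute, and under the normalized trace they are independent uniform signs $\zeta_j$. Pinching does not increase the trace norm, so
\[
\tfrac12\|\Omega-\Omega'\|_1\ \ge\ t\cos\theta+\tfrac12t^2\sin\theta\ \EE\Big|\sum_{j\ge1}g_j\zeta_j\Big|
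\ \ge\ t\cos\theta+\frac{t^2|g|}{\sqrt{12}}\sin\theta.
\]
The last step uses H\"older's inequality and $\EE(\sum_jg_j\zeta_j)^4\le3|g|^4$. The best $\theta$ gives $t\sqrt{1+t^2|g|^2/12}\ge t(1+cd\eps^2)$. By \eqref{eq:two}, this is also a lower bound on $s$. Finally, $\heps/\eps\ge s/t$ when $s\ge t$, because $\artanh$ is convex on $[0,1)$ and vanishes at $0$.

\paragraph{Part (b).}
Let $W=J+\sum_{j\ge1}Q_j\otimes Q_j$. For a product state, let $(z,q)$ and $(z',q')$ be the expectations of $(Q_0,(Q_j)_{j\ge1})$ in its two factors. Then $|z|\le1-|q|^2/2$ and $|z'|\le1-|q'|^2/2$, so
\[
|z+z'+q\cdot q'|\le2.
\]
Thus $|\Tr(WT)|\le2$ for every separable state $T$. Equations \eqref{eq:two} and \eqref{eq:diff} give
\[
4s\ \ge\ \Tr[W(\Omega-\Omega')]=4t\cos\theta+2t^2\sin\theta\sum_jg_j.
\]
The best $\theta$ yields $s\ge t\sqrt{1+t^2(\sum_jg_j)^2/4}\ge t(1+cd^2\eps^2)$. We conclude as in (a).

\paragraph{Part (c).}
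Take $n=d$, $P_j=G_j$ and $Q_j=\zeta_jG_j$, with signs $\zeta_j$ to be chosen. For Hermitian $m\times m$ matrices $B_j$ and independent uniform signs,
\[
\EE\Big\|\sum_j\zeta_jB_j\Big\|\le\Big(2\log(2m)\,\Big\|\sum_jB_j^2\Big\|\Big)^{1/2}
\]
by \cite[Theorem~4.1.1]{Tro15}. Some choice of signs therefore has $\|\sum_j\zeta_jG_j\otimes G_j\|\le\sqrt{6d\log d}\le1/t$, and \eqref{eq:channel} is a channel.

Compare the inputs $\proj{\Phi_d}$ and $I/d^2$, and test the output with $\proj{\Phi_d}$. By \eqref{eq:g}, the acceptance probabilities are $(1+t^2|g|^2)/d^2$ and $1/d^2$. So $(\bar\eps,\delta)$-QLDP requires
\[
t^2|g|^2\le e^{\bar\eps}-1+d^2\delta.
\]
For the stated parameters the right side is at most $3cd\eps^2$, and the left side is at least $d\eps^2/864^2$. This is impossible for small $c$.
\end{proof}

\begin{remark}[The threshold $1/d$]\label{rem:threshold}
Take $\eps=\kappa/d$ in (c), with $\kappa\ge1$. A simulable pair satisfies $\Omega\approx_{2\heps}\Omega'$, so any simulation needs $\heps\ge c\kappa\eps/2$. Also $\log(1/\delta)=O(\log d)$ here, so \eqref{eq:AN} is of order at most $\eps\sqrt{\log d}$. Hence no constant multiple of \eqref{eq:AN} is valid when $\kappa/\sqrt{\log d}\to\infty$ within the range of (c).
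\end{remark}

\section{Optimal Composition for Entangled Neighbors}\label{sec:main}

\subsection{Setup}

For a dimension $d$ and a parameter $\eps$, put
\begin{equation}\label{eq:params}
r=\begin{cases}0,&d=1,\\ 2d(e^{2\eps}-1),&d\ge2,\end{cases}
\qquad s=\frac{t}{\sqrt{1-r^2}},\qquad \heps=2\artanh s.
\end{equation}
Call $(d,\eps)$ \emph{admissible} if $r^2+t^2<1$, so that $s<1$. If $d=1$, every $\eps$ is admissible and $\heps=\eps$.

If $d\ge2$ and $d\eps\le1/10$, then $r\le4.21d\eps$ and $r^2\le0.18$. In this range $(1-r^2)^{-1/2}\le1+0.6r^2$ and $s\le0.03$. The pair is therefore admissible, and
\begin{equation}\label{eq:explicit}
\heps\ \le\ \eps+\frac{2(s-t)}{1-s^2}\ \le\ \eps+11d^2\eps^3.
\end{equation}

\subsection{A Simulation Theorem}

\begin{theorem}[Composition on entangled neighbors]\label{thm:main}
Let $A_i$ be $(\eps_i,0)$-QDP, let each $(d_i,\eps_i)$ be admissible, and define $\heps_i$ by \eqref{eq:params}. Then for all $\mathbf d$-neighbors $\rho,\sigma$, the pair $\big(A^{(k)}(\rho),A^{(k)}(\sigma)\big)$ is separably $(\heps_1,\dots,\heps_k)$-simulable.
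\end{theorem}

We first show that a multiplicative perturbation of size $r$ costs only a factor $1+O(r^2)$.

\begin{lemma}\label{lem:jordan}
Let $D,R$ be Hermitian with $\|R-I\|\le r<1$. Then $\pm D\circ R\preceq\dfrac{\|D\|}{\sqrt{1-r^2}}\,R$.
\end{lemma}

\begin{proof}
Let $H=\frac12\log R$ and $\mathrm{ad}_H(X)=HX-XH$. The spectrum of $H$ lies in an interval of length $\artanh r$. Subtracting its midpoint from $H$ shows that $\|\mathrm{ad}_H(X)\|\le\|X\|\artanh r$. Now
\[
R^{-1/2}(D\circ R)R^{-1/2}=\tfrac12\big(e^HDe^{-H}+e^{-H}De^H\big)=\sum_{j\ge0}\frac{\mathrm{ad}_H^{2j}(D)}{(2j)!}.
\]
Its norm is at most $\|D\|\cosh(\artanh r)=\|D\|/\sqrt{1-r^2}$.
\end{proof}

\begin{lemma}[Coupling two estimators]\label{lem:coupling}
Let $(d,\eps)$ be admissible. Let $B,C$ be channels with input $\CC^d$ such that $B(x')\approx_\eps C(y')$ for all states $x',y'$. Fix states $x,y$, and put $p_v=\Tr(M_vx)$ and $q_w=\Tr(M_wy)$. Then there are Hermitian operators $a_{vw},b_{vw}$ such that, for all $v$ and $w$,
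\begin{gather}
\pm(a_{vw}-b_{vw})\preceq s\,(a_{vw}+b_{vw}),\label{eq:close}\\
\sum_{w'}q_{w'}a_{vw'}=B(\hat v),\qquad\sum_{v'}p_{v'}b_{v'w}=C(\hat w).\label{eq:marg}
\end{gather}
\end{lemma}

\begin{proof}
All outputs of $B$ and $C$ have the same support, and we restrict to it. Put $\omega=(B(x)+C(y))/2$. Let $\tilde B=\omega^{-1/2}B(\cdot)\omega^{-1/2}$, and define $\tilde C$ likewise. Since $B(x)\approx_\eps C(y)$,
\[
\tilde B(x)=I+D,\qquad\tilde C(y)=I-D,\qquad\|D\|\le t<1.
\]

\paragraph{Step 1: Write the estimation errors multiplicatively.}
For $K\succ0$, the equation $K\circ X=Z$ is solved by $X=\int_0^\infty e^{-\lambda K/2}Ze^{-\lambda K/2}\,\mathrm d\lambda$. The map $Z\mapsto X$ is linear, preserves positivity, and sends $K$ to $I$. Use it to define Hermitian $X_v,Y_w$ with
\[
(I+D)\circ X_v=\tilde B(\hat v-x),\qquad(I-D)\circ Y_w=\tilde C(\hat w-y).
\]
By Lemma~\ref{lem:shadow} and linearity,
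\begin{equation}\label{eq:centered}
\sum_vp_vX_v=0,\qquad\sum_wq_wY_w=0.
\end{equation}

\paragraph{Step 2: Bound the errors.}
If $d=1$, then $X_v=Y_w=0$. Otherwise write $\hat v-x=d(x_1-x_2)$, where $x_1=\proj v$ and $x_2=(I-\proj v+x)/d$ are states. Both $B(x_1)$ and $B(x_2)$ lie between $e^{-\eps}C(y)$ and $e^\eps C(y)$. Hence
\[
\pm B(\hat v-x)\preceq d(e^\eps-e^{-\eps})\,C(y)\preceq d(e^{2\eps}-1)\,B(x).
\]
Conjugating by $\omega^{-1/2}$ and applying the solution map for $K=I+D$ gives $\|X_v\|\le r/2$. In the same way, $\|Y_w\|\le r/2$.

\paragraph{Step 3: Put both errors into both outputs.}
Let $R_{vw}=I+X_v+Y_w$, and define
\[
a_{vw}=\omega^{1/2}\big[(I+D)\circ R_{vw}\big]\omega^{1/2},\qquad
b_{vw}=\omega^{1/2}\big[(I-D)\circ R_{vw}\big]\omega^{1/2}.
\]
By \eqref{eq:centered}, averaging $a_{vw}$ over $w$ removes $Y_w$ and leaves $B(x)+B(\hat v-x)=B(\hat v)$. The argument for $b_{vw}$ is symmetric, so \eqref{eq:marg} holds. After conjugation by $\omega^{-1/2}$, the claim \eqref{eq:close} reads $\pm D\circ R_{vw}\preceq sR_{vw}$. This is Lemma~\ref{lem:jordan}.
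\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity we may assume that $(\rho,\sigma)$ has the form \eqref{eq:nbr}. Put $B_i=A_i\mathcal E_i$ and $C_i=A_i\mathcal F_i$. Then $B_i(x)\approx_{\eps_i}C_i(y)$ for all states $x,y$. We show by induction on $k$ that
\[
\big((B_1\otimes\cdots\otimes B_k)(\psi),\ (C_1\otimes\cdots\otimes C_k)(\varphi)\big)
\]
is separably simulable for \emph{all} states $\psi,\varphi$. The case $k=0$ is trivial.

Let $x,y$ be the first marginals of $\psi,\varphi$. Measure the first register of each state with $\{M_v\}$. Denote the outcome probabilities by $p_v,q_w$, and the conditional states of the remaining registers by $\psi_v,\varphi_w$. Outcomes of probability zero are omitted. Lemma~\ref{lem:shadow}, applied to the first register, gives the exact identities
\begin{equation}\label{eq:expand}
\psi=\sum_vp_v\,\hat v\otimes\psi_v,\qquad\varphi=\sum_wq_w\,\hat w\otimes\varphi_w.
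\end{equation}

Apply Lemma~\ref{lem:coupling} to $B_1,C_1,x,y$. For $u_1=\pm1$, set
\[
\tau^{vw}_{u_1}=\frac{a_{vw}+b_{vw}}2+u_1\frac{a_{vw}-b_{vw}}{2s_1}.
\]
These operators are positive by \eqref{eq:close}. They need not have unit trace, but \eqref{eq:marg} gives $\sum_{v,w}p_vq_w\Tr\tau^{vw}_{u_1}=1$ for each $u_1$. Moreover,
\[
\sum_{u_1}\frac{1+s_1u_1}2\,\tau^{vw}_{u_1}=a_{vw},\qquad
\sum_{u_1}\frac{1-s_1u_1}2\,\tau^{vw}_{u_1}=b_{vw}.
\]

Write $B'=\bigotimes_{i\ge2}B_i$ and $C'=\bigotimes_{i\ge2}C_i$. By induction, there are separable states $T^{vw}_{u_2\dots u_k}$ that simulate $(B'(\psi_v),C'(\varphi_w))$. Define
\[
T_u=\sum_{v,w}p_vq_w\ \tau^{vw}_{u_1}\otimes T^{vw}_{u_2\dots u_k}.
\]
This is a separable state. Using \eqref{eq:marg} and then \eqref{eq:expand},
\[
\sum_u\pi(u)T_u=\sum_{v,w}p_vq_w\,a_{vw}\otimes B'(\psi_v)=\sum_vp_v\,B_1(\hat v)\otimes B'(\psi_v)=(B_1\otimes B')(\psi).
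\]
Likewise, $\sum_u\pi(-u)T_u=\sum_{v,w}p_vq_w\,b_{vw}\otimes C'(\varphi_w)=(C_1\otimes C')(\varphi)$.
\end{proof}

\subsection{Composition Bounds}

\begin{corollary}[Advanced and optimal composition]\label{cor:main}
Let $A_i$ be $(\eps_i,0)$-QDP. If $d_i=1$, put $\heps_i=\eps_i$. If $d_i\ge2$, assume $d_i\eps_i\le1/10$ and put $\heps_i=\eps_i+11d_i^2\eps_i^3$. Then for every $\delta\in(0,1)$, the channel $A^{(k)}$ is $(\bar\eps,\delta)$-QDP on $\mathbf d$-neighbors, with
\[
\bar\eps=\frac12\sum_i\heps_i^2+\sqrt{2\log(1/\delta)\sum_i\heps_i^2}.
\]
It also satisfies the optimal classical bound \eqref{eq:kov} and the R\'enyi bounds of Lemma~\ref{lem:rr}. If $A_i$ is $\eps_i$-QLDP with input dimension $d_i$, these conclusions hold for all pairs of joint inputs.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, \eqref{eq:explicit} and Lemma~\ref{lem:rr}.
\end{proof}

Together with Theorem~\ref{thm:lower}(b), this determines the best parameter for separable simulation. It is $\eps+\Theta(d^2\eps^3)$ for all $d\ge2$ and $\eps\le1/(10d)$. In the limit of many releases, the correction disappears and we obtain the exact worst-case privacy curve.

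\begin{corollary}[Exact Gaussian limit]
Fix $\mu>0$ and $\bar\eps\ge0$, and let $2\le d=o(\sqrt k)$. Let $\delta_k$ be the least $\delta$ such that $A^{(k)}$ is $(\bar\eps,\delta)$-QLDP for all choices of $(\mu/\sqrt k)$-QLDP channels $A_i$ with input $\CC^d$. Then
\[
\lim_{k\to\infty}\delta_k=\EE\big(1-e^{\bar\eps-L}\big)_+,\qquad L\sim\mathcal N(\mu^2/2,\mu^2).
\]
This is the curve of classical $\mu$-Gaussian differential privacy \cite{DRS22}.
\end{corollary}

\begin{proof}
For $\gamma=e^{\bar\eps}$, the right side of \eqref{eq:kov} is the expectation of the bounded continuous function $(1-e^{\bar\eps-L})_+$ of $L=\sum_i\heps_iu_i$. Since $\heps_i=(1+o(1))\mu/\sqrt k$, the central limit theorem gives the upper bound. For the lower bound, let each $A_i$ apply randomized response to the outcome of a nontrivial two-outcome projective measurement. Suitable product inputs attain \eqref{eq:kov} with $\heps_i=\mu/\sqrt k$.
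\end{proof}

\begin{remark}[Changes to a group of registers]
Suppose that $\rho$ and $\sigma$ have the same marginal outside a set $G$ of registers. Let the channels in $G$ be QLDP as in Corollary~\ref{cor:main}, and let the others be measure-and-prepare. The measurement outcomes outside $G$ then have the same law under both inputs. Conditioning on them shows that Corollary~\ref{cor:main} holds with the sums restricted to $G$. This gives a square-root law for groups, complementing the single-register result of \cite{GQ26}.
\end{remark}

\section{A Moments Accountant for Correlated Outputs}\label{sec:accountant}

The accountant of \cite{AN26} tracks the operator $Q^{-1/2}PQ^{-1/2}$ and relies on its factorization. Its authors ask whether some variant can handle compositions that are not tensor products. We give such a variant, with a chain rule in place of factorization.

\subsection{Moments of the Privacy Loss}

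For states $P,Q$ and an integer $n\ge2$, define
\[
\mathsf M_n(P\|Q)=(n-1)\int_0^\infty\Tr\big[L_z^n\big]\,\mathrm dz,\qquad L_z=(Q+zI)^{-1/2}P(Q+zI)^{-1/2}.
\]
The following identity is known \cite{BHT25,LHC25}:
\begin{equation}\label{eq:HT}
\mathsf M_n(P\|Q)=n(n-1)\int_0^\infty\gamma^{n-2}E_\gamma(P\|Q)\,\mathrm d\gamma.
\end{equation}
For completeness, here is a proof. By Sylvester's law of inertia, the number of eigenvalues of $L_z$ above $\gamma$ equals the number of eigenvalues of $P-\gamma Q$ above $\gamma z$. Its integral over $z$ is $E_\gamma(P\|Q)/\gamma$. Integrating against $(n-1)n\gamma^{n-1}\,\mathrm d\gamma$ gives \eqref{eq:HT}.

It follows that $\mathsf M_n$ satisfies data processing, is unchanged when the same state is appended to both arguments, and equals $1$ when $P=Q$. Since $E_\gamma$ is nonincreasing in $\gamma$, we also have
\begin{equation}\label{eq:tail}
E_\gamma(P\|Q)\le\gamma^{1-n}\,\mathsf M_n(P\|Q).
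\end{equation}

\subsection{A Chain Rule}

\begin{lemma}[Cost of one more output]\label{lem:chain}
Let $P,Q$ be states on $\mathcal K\otimes\mathcal L$, with marginals $P_{\mathcal K},Q_{\mathcal K}$. Suppose that $P\approx_\eps P_{\mathcal K}\otimes\omega$ and $Q\approx_\eps Q_{\mathcal K}\otimes\omega$ for some state $\omega$. Then
\[
\mathsf M_n(P\|Q)\le e^{5n^2\eps^2}\,\mathsf M_n(P_{\mathcal K}\|Q_{\mathcal K}).
\]
\end{lemma}

\begin{proof}
Put $P_0=P_{\mathcal K}\otimes\omega$ and $Q_0=Q_{\mathcal K}\otimes\omega$. We may assume that $f_0=\mathsf M_n(P_0\|Q_0)=\mathsf M_n(P_{\mathcal K}\|Q_{\mathcal K})$ is finite. From $P\preceq e^\eps P_0$, $Q\succeq e^{-\eps}Q_0$ and \eqref{eq:HT} we get $\mathsf M_n(P\|Q)\le e^{2n\eps}f_0$. This suffices if $n\eps\ge2/5$. Assume from now on that $n\eps<2/5$, so that $\eps<1/5$, and put $h=e^\eps-1$.

\paragraph{Step 1: The linear term vanishes.}
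For real $|\lambda|<1/h$, the operators $P_\lambda=P_0+\lambda(P-P_0)$ and $Q_\lambda=Q_0+\lambda(Q-Q_0)$ are states with marginals $P_{\mathcal K}$ and $Q_{\mathcal K}$. By data processing, $f(\lambda)=\mathsf M_n(P_\lambda\|Q_\lambda)$ has a minimum at $\lambda=0$. The next step shows that $f$ is a power series $\sum_jf_j\lambda^j$, so $f_1=0$.

\paragraph{Step 2: Bound the other coefficients.}
Write $P-P_0=P_0^{1/2}UP_0^{1/2}$ with $\|U\|\le h$. For $z>0$, put
\[
Z_z=(Q_0+zI)^{-1/2}P_0^{1/2},\qquad V_z=(Q_0+zI)^{-1/2}(Q-Q_0)(Q_0+zI)^{-1/2}.
\]
Then $\|V_z\|\le h$, and cyclicity of the trace gives
\[
f(\lambda)=(n-1)\int_0^\infty\Tr\Big[\big(Z_z(I+\lambda U)Z_z^\dagger(I+\lambda V_z)^{-1}\big)^n\Big]\mathrm dz.
\]
Expand the integrand in $\lambda$. By H\"older's inequality, each word of degree $j$ has trace at most $h^j\|Z_z\|_{2n}^{2n}$ in absolute value. Also $(n-1)\int_0^\infty\|Z_z\|_{2n}^{2n}\,\mathrm dz=f_0$. We may therefore integrate term by term for $|\lambda|<1/h$, and $|f_j|/f_0$ is at most the coefficient of $\lambda^j$ in $\big(\frac{1+h\lambda}{1-h\lambda}\big)^n$.

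\paragraph{Step 3: Sum the series.}
Let $b=\artanh h$. Since $\eps<1/5$, we have $b\le1.2\eps$, and so $2nb\le1$. Use $e^y-1-y\le\frac34y^2$ on $[0,1]$ and $b-\tanh b\le b^3/3$ to obtain
\[
\frac{f(1)}{f_0}\le e^{2nb}-2n\tanh b\le1+3n^2b^2+\tfrac23nb^3\le1+5n^2\eps^2.\qedhere
\]
\end{proof}

\begin{theorem}[Accountant for joint outputs]\label{thm:accountant}
Let $P,Q$ be states on $\mathcal K_1\otimes\cdots\otimes\mathcal K_k$, and let $P_{\le i},Q_{\le i}$ be their marginals on the first $i$ systems. Suppose that there are states $\omega_i$ with
\begin{equation}\label{eq:conditional}
P_{\le i}\approx_{\eps_i}P_{\le i-1}\otimes\omega_i,\qquad Q_{\le i}\approx_{\eps_i}Q_{\le i-1}\otimes\omega_i\qquad(1\le i\le k).
\end{equation}
Let $S=\sum_i\eps_i^2$. Then $\log\mathsf M_n(P\|Q)\le5n^2S$ for all integers $n\ge2$. For every $\delta\in(0,1)$, we have $E_{e^{\bar\eps}}(P\|Q)\le\delta$ with
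\begin{equation}\label{eq:twenty}
\bar\eps=20S+\sqrt{20S\log(1/\delta)}.
\end{equation}
\end{theorem}

\begin{proof}
Iterating Lemma~\ref{lem:chain} gives the moment bound. Put $\ell=\log(1/\delta)$ and $m=\lceil\sqrt{\ell/(5S)}\rceil$. By \eqref{eq:tail} with $n=m+1$, it suffices that $\bar\eps\ge5S(m+1)^2/m+\ell/m$. This quantity is at most $5S(m+3)+\ell/m\le20S+2\sqrt{5S\ell}$.
\end{proof}

The states $P,Q$ may be the outputs of an arbitrary joint channel. Condition \eqref{eq:conditional} constrains each output together with the earlier ones. Constraints on the single marginals alone cannot suffice, by \cite[Theorem~4.1]{AN26}.

\section{Advanced Composition for Larger Privacy Parameters}\label{sec:advanced}

In this section the channels $A_i$ are $\eps_i$-QLDP, the joint inputs are arbitrary, and $S=\sum_i\eps_i^2$. Fix any output $\omega_i$ of $A_i$.

\begin{theorem}[Measure-and-prepare channels]\label{thm:eb}
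If every $A_i$ is measure-and-prepare, then $A^{(k)}$ is $(\bar\eps,\delta)$-QLDP with $\bar\eps$ given by \eqref{eq:twenty}, for all dimensions and all $\eps_i$. In particular, this holds whenever $A_i$ has input dimension $d_i\ge2$ and $\eps_i\le\log\frac{d_i}{d_i-1}$.
\end{theorem}

\begin{proof}
Let $P=A^{(k)}(\rho)$. Conditioning on the measurement outcomes $z$ of the first $i-1$ channels gives
\[
P_{\le i}=\sum_zp_z\,\tau_z\otimes A_i(x_z),\qquad P_{\le i-1}=\sum_zp_z\,\tau_z,
\]
for some states $\tau_z,x_z$. Since $A_i(x_z)\approx_{\eps_i}\omega_i$ for every $z$, we get $P_{\le i}\approx_{\eps_i}P_{\le i-1}\otimes\omega_i$. This holds for every input, so Theorem~\ref{thm:accountant} applies.

The last sentence uses the entanglement-breaking threshold of \cite{BNL26}, which can be checked directly. We have $\hat v=d\proj v-(d-1)x$ for the state $x=(I-\proj v)/(d-1)$. Hence $A(\hat v)\succeq0$ if $A$ is $\eps$-QLDP with $e^\eps\le d/(d-1)$. Lemma~\ref{lem:shadow} then writes $A$ in measure-and-prepare form.
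\end{proof}

\subsection{Composition Beyond Entanglement-Breaking Channels}

The counterexample in Theorem~\ref{thm:lower}(c) uses a rare event. For the trace distance, the square-root law holds in a quadratically larger range of dimensions.

\begin{proposition}\label{prop:trace}
If $A_i$ has input dimension $d_i$ and $\eps_i\le1/(12\sqrt{d_i})$, then for all inputs $\rho,\sigma$,
\[
\tfrac12\big\|A^{(k)}(\rho)-A^{(k)}(\sigma)\big\|_1\le\sqrt{e^{3S}-1}.
\]
\end{proposition}

\begin{proof}
We compare a second moment of the output with that of a classical measurement.

\paragraph{Step 1: Coordinates.}
Fix a channel and drop its index. Put $h=e^\eps-1\le1.05\eps$. Give the Hermitian operators on the support of $\omega$ the real inner product $\langle X,Y\rangle_\omega=\Tr[\omega^{-1/2}X\omega^{-1/2}Y]$. Choose an orthonormal basis $e_0=\omega,e_1,e_2,\dots$, and write $A(X)=\sum_{a\ge0}\Tr(P_aX)e_a$ with $P_a$ Hermitian. Trace preservation gives $P_0=I$. For a state $x$, we have $A(x)-\omega=\omega^{1/2}U\omega^{1/2}$ with $\|U\|\le h$. Therefore
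\begin{equation}\label{eq:l2}
\sum_{a\ge1}\Tr(P_ax)^2=\Tr[\omega^{1/2}U\omega^{1/2}U]\le h^2.
\end{equation}

\paragraph{Step 2: A random positive operator.}
Let $\zeta_a$, $a\ge1$, be independent uniform signs. Let $\mathcal G$ be the event $\|\sum_{a\ge1}\zeta_aP_a\|\le8h\sqrt d$. The unit sphere of $\CC^d$ has a $\frac14$-net of size at most $81^d$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. So \eqref{eq:l2} and Hoeffding's inequality give
\[
\Pr[\mathcal G^c]\le2\cdot81^de^{-8d}\le1/12.
\]
Put $\xi_0=1$ and $\xi_a=\sqrt2\,\zeta_a\mathbf 1_{\mathcal G}$ for $a\ge1$. The latter have mean zero, since $\mathcal G$ is invariant under $\zeta\mapsto-\zeta$. For a unit vector $z$, Cauchy--Schwarz gives $\EE[(z\cdot\zeta)^2\mathbf 1_{\mathcal G^c}]\le\sqrt{3/12}=1/2$. Hence $\EE[\xi\xi^{\mathsf T}]\succeq I$.

The operator $N=\sum_{a\ge0}\xi_aP_a$ is always positive, because $8\sqrt2\,h\sqrt d\le1$. By \eqref{eq:l2},
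\begin{equation}\label{eq:step}
\EE\big[\Tr(Nx)^2\big]\le1+2h^2\le e^{3\eps^2}\qquad\text{for every state }x.
\end{equation}

\paragraph{Step 3: Compose.}
Choose $N_1,\dots,N_k$ independently, and let $F_i=\Tr[\rho\,(N_1\otimes\cdots\otimes N_i\otimes I)]$. By positivity, $F_i=F_{i-1}\Tr(N_ix_i)$ for a state $x_i$ that depends only on $N_1,\dots,N_{i-1}$. Thus \eqref{eq:step} gives $\EE F_k^2\le e^{3S}$.

Now let $\omega=\bigotimes_i\omega_i$, and let $y$ be the coordinate vector of $A^{(k)}(\rho)$ in the product basis. Then $F_k=y\cdot(\xi^{(1)}\otimes\cdots\otimes\xi^{(k)})$, so $\EE F_k^2\ge|y|^2$. For $X=A^{(k)}(\rho)-\omega$, H\"older's inequality gives
\[
\|X\|_1^2\le\|\omega^{-1/4}X\omega^{-1/4}\|_2^2=|y|^2-1\le e^{3S}-1.
\]
The same bound holds for $\sigma$, and the triangle inequality completes the proof.
\end{proof}

\section{Conclusion}

For highly private channels, advanced composition does not require product inputs. When $\eps\le1/(10d)$, arbitrary entanglement changes the effective parameter of each release by $O(d^2\eps^3)$, uniformly in the number of releases. The optimal classical bound does need a cubic correction, and no constant-factor correction suffices far above $\eps=1/d$.

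Three questions are not settled here. For simulators that may prepare entangled states, the best correction lies between $\Omega(d\eps^3)$ and $O(d^2\eps^3)$. For $1/d\ll\eps\ll d^{-1/2}$, we control the trace distance but do not know the best guarantee at small $\delta$. Finally, our positive results start from pure privacy guarantees, and we have not treated channels with $\delta_i>0$ on entangled inputs.

\begin{thebibliography}{NBHWX26}
\small

\bibitem[AN26]{AN26} D.~Alabi and T.~Nuradha. When does quantum differential privacy compose? arXiv:2601.00337, 2026.

\bibitem[ASW10]{ASW10} G.~Aubrun, S.~Szarek, and E.~Werner. Nonadditivity of R\'enyi entropy and Dvoretzky's theorem. \emph{J. Math. Phys.}, 51, 2010.

\bibitem[BH13]{BH13} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Product-state approximations to quantum ground states. In \emph{STOC}, 2013.

\bibitem[BHT25]{BHT25} S.~Beigi, C.~Hirche, and M.~Tomamichel. Some properties and applications of the new quantum $f$-divergences. arXiv:2501.03799, 2025.

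\bibitem[BNL26]{BNL26} S.~Bhalerao, T.~Nuradha, and F.~Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418, 2026.

\bibitem[DRS22]{DRS22} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem[DRV10]{DRV10} C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[GQ26]{GQ26} J.~Guan and Y.~Qin. Parallel composition of quantum differential privacy: The role of measurement restrictions. arXiv:2612.30440, 2026.

\bibitem[HKP20]{HKP20} H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem[HRF23]{HRF23} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a. Quantum differential privacy: An information theory perspective. \emph{IEEE Trans. Inf. Theory}, 69, 2023.

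\bibitem[HT24]{HT24} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. \emph{Commun. Math. Phys.}, 405, 2024.

\bibitem[HW08]{HW08} P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Commun. Math. Phys.}, 284, 2008.

\bibitem[Kin03]{Kin03} C.~King. Maximal $p$-norms of entanglement breaking channels. \emph{Quantum Inf. Comput.}, 3, 2003.

\bibitem[KOV17]{KOV17} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem[LGY26]{LGY26} C.~Li, J.~Guan, and M.~Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775, 2026.

\bibitem[LHC25]{LHC25} P.-C. Liu, C.~Hirche, and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.

\bibitem[MV16]{MV16} J.~Murtagh and S.~Vadhan. The complexity of computing the optimal composition of differential privacy. In \emph{TCC}, 2016.

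\bibitem[NBHWX26]{NBHWX26} T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu. Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing. arXiv:2611.30038, 2026.

\bibitem[RX16]{RX16} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 44, 2016.

\bibitem[Tro15]{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[YH20]{YH20} Y.~Yoshida and M.~Hayashi. Classical mechanism is optimal in classical-quantum differentially private mechanisms. In \emph{ISIT}, 2020.

\bibitem[ZY17]{ZY17} L.~Zhou and M.~Ying. Differential privacy in quantum computation. In \emph{CSF}, 2017.

\end{thebibliography}

\appendix

\section{A Nearly Euclidean Family of Matrices}

\begin{lemma}\label{lem:random}
For every $n\ge1$ there are real symmetric $n\times n$ matrices $G_1,\dots,G_n$, traceless if $n\ge2$, such that $\|\sum_jz_jG_j\|\le|z|$ for all $z\in\mathbb R^n$ and
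\[
\tfrac1n\Tr(G_jG_l)=g_j\delta_{jl},\qquad0\le g_j\le1,\qquad\sum_jg_j\ge n/288.
\]
\end{lemma}

\begin{proof}
For $n=1$, take $G_1=1$. For $n\ge2$, let $H_1,\dots,H_n$ be symmetric matrices with zero diagonal and independent uniform signs above the diagonal.

For real unit vectors $z,x,y$, the form $\sum_jz_j\,x^{\mathsf T}H_jy$ is a linear combination of independent signs whose squared coefficients sum to at most $2$. By Hoeffding's inequality, it exceeds $6\sqrt n$ in absolute value with probability at most $2e^{-9n}$. Take a $\frac16$-net of the unit sphere with at most $13^n$ points. Since $2\cdot13^{3n}e^{-9n}<1$, some choice of signs obeys the bound $6\sqrt n$ on all triples from the net. The norm of a trilinear form is at most twice its maximum on these triples. Hence $G_j=H_j/(12\sqrt n)$ satisfies the norm bound, and
\[
\sum_j\tfrac1n\Tr G_j^2=\frac{n-1}{144}\ge\frac n{288}.
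\]
An orthogonal change of the index $j$ diagonalizes the Gram matrix. It preserves this sum, the norm bound and tracelessness. Finally, $g_j\le\|G_j\|^2\le1$.
\end{proof}

\end{document}
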